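# Four Samples Suffice: No-Regret Imitation in the Gossip Model with a Polynomial Population

Claude

*Autonomous unpublished manuscript*

## Abstract

A population of $n$ memoryless nodes plays an adversarial $m$-armed bandit. In each round a node looks at $k$ random nodes, and then either keeps its arm or copies one of theirs. For $k=1$, Lazarsfeld and Alistarh proved sublinear regret using a population exponential in the horizon $T$. We show that the required population drops from exponential to polynomial at a constant value of $k$. With $k\le2$, every such dynamics has regret $\Omega(T/\log n)$, already for two arms. With $k=4$, a simple rule has regret $\widetilde O((mT)^{3/4})$ using $\mathrm{poly}(m,T)$ nodes. With $O(1/\delta)$ samples the regret becomes $\widetilde O(m^{3/2}T^{1/2+\delta})$. Three samples give $\widetilde O(\sqrt T+T/n)$ regret for two arms, and polynomial accuracy for convex optimization over any simplex.

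Our dynamics follow log-barrier mirror descent, but at a speed that depends on the state of the population. We neutralize this dependence by making mixed states slightly unstable. An entropy argument then shows that no oblivious adversary can keep the population in those states for long.

## 1. Introduction

A group can learn even when its members remember nothing, because the fraction of nodes on each arm can serve as the weight vector of an online algorithm [4, 11, 18]. Lazarsfeld and Alistarh [11] showed this for adversarial rewards and for nodes that only imitate one another. Their dynamics track multiplicative weights for $O(\log n)$ rounds.

The obstacle to longer horizons is extinction. Multiplicative weights shrinks a losing arm geometrically, and an arm that has lost its last node can never be copied again. A later version of their paper [12] proves that its protocol eventually suffers linear regret, and asks whether other simple protocols last longer.

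We study the question underneath: *can memoryless imitation learn against an adversary with a population of reasonable size?* The answer depends on how many nodes one node sees at a time.

**Problem Setting.** *There are $n$ nodes and $m\ge2$ arms, with $m$ dividing $n$. Each arm starts with $n/m$ nodes. Round $t\in[T]$ has three steps.*

1. ***Rewards:*** *arm $j$ pays $g_j^t\in[0,1]$ to every node that holds it.*
2. ***Communication:*** *each node samples $k$ nodes independently and uniformly from $[n]$, and sees their arms and rewards.*
3. ***Adoption:*** *simultaneously, each node chooses its next arm from among its own arm and the sampled arms. The choice depends only on these $k+1$ arms, their current rewards, and private coins.*

*All nodes use the same rule in all rounds. The rule may depend on $n$, $m$ and $T$, and we call it a $k$-sample imitation dynamics. If $p^t\in\Delta_m$ lists the fraction of nodes on each arm, the regret is*

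$$R(T):=\max_{j\in[m]}\ \sum_{t\in[T]}\mathbb E\big[g_j^t-\langle p^t,g^t\rangle\big].$$

*Unless stated otherwise, the adversary is oblivious: the rewards are arbitrary and possibly random, but independent of the nodes' samples and coins.*

For $k=1$ this is the setting of [11], with rewards rescaled to $[0,1]$. We keep all three of its requirements: no memory, one fixed rule, and no adoption of an unseen arm. The bound $k$ applies to every node in every round.

**Discussion and Related Models.** The dynamics of Celis et al. [4] and Su et al. [18] let nodes try uniformly random arms, and are analyzed for stationary rewards. Cooperative adversarial bandit algorithms attain near-optimal regret when each node stores statistics on all arms [17]. Sample size is a central resource for memoryless agents in consensus and information spreading [1, 6].

The closest work on multi-sample imitation is by Mertikopoulos and Viossat [15]. They show, for infinite populations, that meeting several agents can favor rare or frequent strategies and so keep dominated strategies alive. Our rule uses both biases.

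Several other ingredients have antecedents:

- The log-barrier is a standard regularizer [8, 14].
- Volume arguments have been used to prove instability of learning in games [5, 7].
- Entropy limits on controlling unstable systems are known in control theory [16, 19].
- Noise keeps leading scores apart in follow-the-perturbed-leader [10].
- Our higher-order rule truncates a Wild sum [13, 20], as numerical schemes for kinetic equations do [9].

The new step is to build instability into a learning rule and use the population's own entropy to bound its regret.

**Our contributions.** The table lists bounds on the average regret $R(T)/T$. Here $c>0$ is an absolute constant and $r\ge1$ is any fixed integer. The last two rows hold for all $T\le e^{\sqrt n}$.

| Samples | Arms | Average regret | Source |
|---|---|---|---|
| $1$ | $m$ | $O(\sqrt{\log m/T})$ plus a sampling error, for $T=O(\log n)$ | [11] |
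| $\le2$ | $2$ | $\Omega(1/\log n)$ for every rule and every $T$ | Theorem 2.4 |
| $3$ | $2$ | $\widetilde O(T^{-1/2}+1/n)$ | Theorem 2.5 |
| $4$ | $m$ | $\widetilde O(m^{3/4}T^{-1/4}+mn^{-c})$ | Theorem 2.3 |
| $6r$ | $m$ | $\widetilde O(m^{3/2}T^{-\frac12+\frac1{2r+2}}+mn^{-c})$ | Theorem 2.3 |

Average regret $\delta$ therefore needs $e^{\Omega(1/\delta)}$ nodes with two samples, but only $\mathrm{poly}(m/\delta)$ nodes with four. As $r$ grows, the exponent of $T$ tends to that of the best centralized algorithm [3]. We also improve the attainable error in the convex optimization application of [11] from $O(1/\sqrt{\log n})$ to $\widetilde O(1/n)$ for fixed $m$, using three samples (Theorem 2.6).

## 2. Technical Overview of Results

**Notation and Other Preliminaries.** For $p\in\Delta_m$, let $\rho:=\sum_jp_j^2\in[1/m,1]$ and $Q:=\sum_{j\ne\ell}p_j^2p_\ell^2$. Since $1-\rho=\sum_{j\ne\ell}p_jp_\ell$,

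$$(1-\rho)^2/m^2\le Q\le(1-\rho)^2.\tag{1}$$

The *mean map* of a dynamics is the polynomial map $\phi(p):=\mathbb E[p^{t+1}\mid p^t=p,\ g^t=g]$. Jacobian determinants are taken on the tangent space of the simplex. They equal the $m\times m$ determinant of any extension that preserves the coordinate sum. We write $H$ for Shannon entropy, and all logarithms are natural. The constants $c$, $C$ and those in $O(\cdot)$ depend only on $k$. The notation $\widetilde O(\cdot)$ also hides powers of $\log(nT)$.

### 2.1. Families of Local Dynamics

Fix parameters $\eta,\gamma\in[0,1]$ and $\varepsilon\in(0,1/m]$. Both protocols are built from one operation.

**Pair Update.** The inputs are a current arm $j$ and arms $s_1,\dots,s_4$. If $s_1=j$, output $\ell:=s_2$ with probability

$$\tfrac16\big(\varepsilon+g_\ell\,\mathbf 1\{s_3=\ell\}+\gamma\,\mathbf 1\{s_3=s_4=\ell\}\big).$$

In every other case, output $j$. The *corrected* update takes two more inputs $s_5,s_6$, and doubles this probability when $s_5\ne s_6$.

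Thus a node leaves its arm only after seeing that arm among its samples. The middle term responds to rewards. The term $\varepsilon$ slightly favors rare arms, and the term $\gamma$ slightly favors common ones.

**Local Protocol 1 (pair-adopt).** *With probability $\eta$, apply the pair update to your arm and four sampled arms. Otherwise keep your arm.*

When $\gamma=0$, this protocol uses only three samples.

**Local Protocol 2 ($r$-tree-adopt).** *Draw the family tree $\mathcal T$, at time $\eta$, of a branching process that starts from one individual and in which each individual splits at rate one into seven ordered children. If $\mathcal T$ has more than $r$ internal vertices, keep your arm. Otherwise put your arm on the leftmost leaf and sampled arms on the other leaves. Evaluate each internal vertex by applying the corrected update to its children, with the first child as current arm. Adopt the arm at the root.*

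This protocol uses at most $6r$ samples and stores nothing between rounds.

Set $(d,w):=(1,1)$ for pair-adopt and $(d,w):=(2,2-\rho)$ for $r$-tree-adopt. In both cases $w\rho=1-(1-\rho)^d$. For $u\in\Delta_m$, define

$$G_j:=g_j+\gamma p_j+\frac{\varepsilon}{p_j},\qquad \Psi_u(p):=\sum_j\Big(\frac{u_j}{p_j}+\log p_j\Big),\qquad \pi(p):=\frac1{w\prod_jp_j^2}.$$

**Proposition 2.1.** *If the inputs of an update are independent with law $p$, its output has law $p+v(p)$, where*

$$v_j=\frac w6\,p_j^2\sum_\ell p_\ell^2\,(G_j-G_\ell).\tag{2}$$

*In the interior of the simplex,*

$$\langle\nabla\Psi_u,v\rangle=\frac{w\rho}6\Big(\langle p-u,g+\gamma p\rangle+\varepsilon m-\varepsilon\sum_j\frac{u_j}{p_j}\Big),\tag{3}$$

$$\pi^{-1}\operatorname{div}(\pi v)=\frac w6\big(\gamma Q-\varepsilon(m-1)\rho\big).\tag{4}$$

The proof is in Appendix A.

### 2.2. Analysis Framework for Bounding the Regret

Identity (3) is the usual potential identity for log-barrier mirror descent, multiplied by $w\rho$. It controls a regret in which round $t$ has weight $1-(1-\rho(p^t))^d$. This is not enough, since an adversary could reward an arm precisely when the weight is small. We need to show that $\rho(p^t)$ is usually close to one, whatever the rewards are.

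Identity (4) supplies the reason. Its right side does not involve the rewards. Up to the small term in $\varepsilon$, the flow expands $\pi$-volume whenever the population is mixed. The next lemma turns this expansion into entropy of the finite population.

From now on, the *standard parameters* for a sufficiently small $\gamma\le\gamma_0(k)$ are

$$\varepsilon:=(\gamma/m)^3,\qquad \eta:=\begin{cases}c_0\gamma&\text{for pair-adopt,}\\(\gamma/m)^{2/r}&\text{for $r$-tree-adopt,}\end{cases}$$

where $c_0$ is a small absolute constant. Let $\theta:=\varepsilon/(96km)$ and $\mathcal K:=\{p\in\Delta_m:\min_jp_j\ge\theta\}$. We write $O^*(\cdot)$ to hide a factor $(m/\gamma)^{C'}$ with $C'$ absolute. Because $\gamma\le\gamma_0(k)$, this also absorbs constants that depend on $k$.

**Lemma 2.2 (Volume becomes entropy).** *Run one round of either protocol with standard parameters and a fixed reward vector. Suppose the initial state $p$ is random and supported in $\mathcal K$. Then the next state $p'$ satisfies*

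$$H(p')\ge H(p)+\mathbb E\log\det D\phi(p)-O^*(n^{-1/2}).$$

There are at most $(n+1)^m$ states, so the entropy never exceeds $m\log(n+1)$. This bounds the expected time spent in mixed states. Appendix B shows that the process stays in $\mathcal K$, and Appendix C proves the lemma.

### 2.3. Regret Bounds for Local Dynamics

Our main result is proved in Appendix D.

**Theorem 2.3.** *There is an absolute constant $C_1$ with the following property. Take standard parameters and $n\ge(m/\gamma)^{C_1}$. For every $T\le e^{\sqrt n}$ and every oblivious reward sequence,*

$$R(T)=O\Big(\gamma T+\frac{m^3\log n}{\gamma^3}\Big)\qquad\text{for pair-adopt,}$$

$$R(T)=O\Big(\gamma T+\frac{m^{3+2/r}\log n}{\gamma^{1+2/r}}\Big)\qquad\text{for $r$-tree-adopt.}$$

The protocols need not know $T$. If they do, take $\gamma$ to be $(m^3\log n/T)^{1/4}$ or $m^{3/2}(\log n/T)^{r/(2r+2)}$ respectively, and raise it to $mn^{-1/C_1}$ if it is smaller. Then $R(T)/T=O(\gamma)$, a bound that is trivial when $\gamma>\gamma_0$. This gives the last two rows of the table. In particular, $n=(mT)^{O(1)}$ nodes give the bounds in the abstract.

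Additional samples are necessary for such a result (Appendix E).

**Theorem 2.4.** *There is an absolute constant $c>0$ with the following property. For $m=2$, every $n$ and $T$, and every imitation dynamics with $k\le2$, some deterministic reward sequence gives $R(T)\ge cT/\log n$.*

This covers rules that use the names of the arms and are tuned to $n$ and $T$. For two arms, the threshold is exactly three samples (Appendix F).

**Theorem 2.5.** *For $m=2$, pair-adopt with $\gamma=0$ and suitable $\eta,\varepsilon$ satisfies*

$$R(T)=O\Big(\sqrt{T\log n}+\frac{T\log(nT)}n\Big),$$

*even if $g^t$ depends on $p^1,\dots,p^t$.*

### 2.4. Application: Convex Optimization over the Simplex

In optimization, each round's suboptimality is nonnegative. The weights in (3) therefore cost at most a factor $m$, and three samples suffice for every $m$. The oracle below is that of [11] after an affine rescaling.

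**Theorem 2.6.** *Let $f:\Delta_m\to\mathbb R$ be convex and differentiable. Suppose that, given the past, $g^t\in[0,1]^m$ has mean $\frac12(\mathbf 1-\nabla f(p^t)/G)$ for some $G>0$. Then pair-adopt with $\gamma=0$ and suitable $\eta,\varepsilon$ satisfies*

$$\mathbb Ef\Big(\frac1T\sum_{t\in[T]}p^t\Big)-\min f=O\Big(G\sqrt{\frac{m^3\log n}T}+\frac{Gm^2\log(nT)}n\Big).$$

The proof is in Appendix F.

## 3. Conclusion

Memoryless imitation needs an exponential population when nodes take one or two samples, and only a polynomial one when they take four. We do not know whether three samples suffice for adversarial regret when $m\ge3$. Our dependence on $m$ is polynomial rather than logarithmic, and we have not optimized $C_1$. The entropy argument uses obliviousness in an essential way. It remains open whether a number of samples independent of $m$ works against adaptive adversaries.

## References

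[1] L. Becchetti, A. Clementi, F. Pasquale, L. Trevisan, R. Vacus, I. Ziccardi. The minority dynamics and the power of synchronicity. *SODA*, 2024.

[2] K. B. Athreya, P. E. Ney. *Branching Processes*. Springer, 1972.

[3] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[4] L. E. Celis, P. M. Krafft, N. K. Vishnoi. A distributed learning dynamics in social groups. *PODC*, 2017.

[5] Y. K. Cheung, G. Piliouras. Vortices instead of equilibria in minmax optimization. *COLT*, 2019.

[6] N. D'Archivio, R. Vacus. On the limits of information spread by memory-less agents. arXiv:2402.11553.

[7] L. Flokas, E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos, G. Piliouras. No-regret learning and mixed Nash equilibria: they do not mix. arXiv:2010.09514.

[8] D. J. Foster, Z. Li, T. Lykouris, K. Sridharan, É. Tardos. Learning in games: robustness of fast convergence. arXiv:1606.06244.

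[9] E. Gabetta, L. Pareschi, G. Toscani. Relaxation schemes for nonlinear kinetic equations. *SIAM J. Numer. Anal.*, 1997.

[10] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.

[11] J. Lazarsfeld, D. Alistarh. Decentralized learning dynamics in the gossip model. *OPT Workshop*, 2023.

[12] J. Lazarsfeld, D. Alistarh. Simple opinion dynamics for no-regret learning. arXiv:2306.08670.

[13] H. P. McKean. Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. *Arch. Rational Mech. Anal.*, 1966.

[14] P. Mertikopoulos, W. H. Sandholm. Learning in games via reinforcement and regularization. arXiv:1407.6267.

[15] P. Mertikopoulos, Y. Viossat. Survival of dominated strategies under imitation dynamics. arXiv:2209.08416.

[16] G. N. Nair, R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 2004.

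[17] H. Qiu, M. Zhang, N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404.

[18] L. Su, M. Zubeldia, N. Lynch. Collaboratively learning the best option on graphs, using bounded local memory. arXiv:1811.03968.

[19] H. Touchette, S. Lloyd. Information-theoretic limits of control. *Phys. Rev. Lett.*, 2000.

[20] E. Wild. On Boltzmann's equation in the kinetic theory of gases. *Proc. Cambridge Philos. Soc.*, 1951.

## Appendix A. Details on Evolution of Local Dynamics in Conditional Expectation

### A.1. Proof of Proposition 2.1

For $\ell\ne j$, the probability that the current arm is $j$ and the output is $\ell$ equals

$$\frac w6\,p_j^2\big(\varepsilon p_\ell+g_\ell p_\ell^2+\gamma p_\ell^3\big)=\frac w6\,p_j^2p_\ell^2G_\ell.$$

Subtracting outflow from inflow gives (2).

Since $\partial_j\Psi_u=(p_j-u_j)/p_j^2$ and $\sum_j(p_j-u_j)=0$, we have $\langle\nabla\Psi_u,v\rangle=\frac{w\rho}6\langle p-u,G\rangle$. This is (3).

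Finally,

$$\pi v=\frac16\sum_{j<\ell}(G_j-G_\ell)(e_j-e_\ell)\prod_{i\ne j,\ell}p_i^{-2}.$$

Taking the divergence and dividing by $\pi$ gives $\frac w6\sum_{j\ne\ell}p_j^2p_\ell^2(\gamma-\varepsilon/p_j^2)$, which is (4). ∎

### A.2. Evolution of Tree Dynamics

Let $\Phi_s$ be the flow of $\dot p=v(p)$ for the corrected update, and let $\Phi:=\Phi_\eta$.

**Lemma A.1.** *For $\eta$ small enough, the mean map of $r$-tree-adopt satisfies*

$$|\phi_j(p)-\Phi_j(p)|\le C\eta^{r+1}p_j(p_j+\varepsilon),\qquad |\log\det D\phi-\log\det D\Phi|\le C\eta^{r+1}.$$

**Proof.** Let $W_s$ be the law of the root's arm in the untruncated tree at time $s$, when the leaves are independent with law $p$. Conditioning on the first split gives

$$W_s=e^{-s}p+\int_0^se^{-(s-s')}\big(W_{s'}+v(W_{s'})\big)\,ds'.$$

Hence $W_s=\Phi_s(p)$.

Fix a tree with $|\mathcal T|$ internal vertices and $L=6|\mathcal T|+1$ leaves, numbered from the left. Define

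$$f_j^{\mathcal T}(p):=\sum_{\sigma\in[m]^L}\Big(\mathbb P(\text{root}=j\mid\sigma)-\mathbf 1\{\sigma_1=j\}\Big)\prod_ip_{\sigma_i}.$$

Then $\sum_jf_j^{\mathcal T}=0$, and

$$\Phi=p+\mathbb Ef^{\mathcal T},\qquad \phi=p+\mathbb E\big[f^{\mathcal T}\mathbf 1\{|\mathcal T|\le r\}\big].$$

Each coefficient of $f_j^{\mathcal T}$ has absolute value at most one. It vanishes if $j$ does not occur in $\sigma$, or occurs only at the first leaf. If $j$ occurs exactly once, at another leaf, the coefficient is at most $\varepsilon$. Indeed, at the lowest ancestor reached through a child other than the first, the update must switch to an arm that appears only once among its inputs. On the simplex it follows that

$$|f_j^{\mathcal T}|\le L^2p_j(p_j+\varepsilon),\qquad|\partial_\ell f_j^{\mathcal T}|\le L^2(p_j+\varepsilon).$$

Successive splits occur at rates $1,7,13,\dots$, so

$$\mathbb P(|\mathcal T|\ge i)\le\frac{\eta^i}{i!}\prod_{a<i}(1+6a)\le(6\eta)^i.$$

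Thus $\mathbb E[L^2\mathbf 1\{|\mathcal T|>r\}]\le C\eta^{r+1}$, which proves the first claim.

For the second, use the matrix norm $\|Z\|_*:=\sum_j\max_\ell|Z_{j\ell}|$. It is submultiplicative and dominates $|\operatorname{tr}Z|$. Hence $\log\det(I+Z)$ is 2-Lipschitz on $\{\|Z\|_*\le1/2\}$. Since $\|Df^{\mathcal T}\|_*\le2L^2$, both $D\phi-I$ and $D\Phi-I$ have norm $O(\eta)$. Their difference has norm $O(\eta^{r+1})$. ∎

## Appendix B. Details on the Survival of Arms

Let $q_{j\ell}(p)$ be the probability that a node on arm $j$ moves to arm $\ell$. In both protocols, a node performs any update with probability at most $\eta$, independently of its samples. For small $\eta$, it performs exactly one with probability at least $\eta/2$. It leaves $j$ only if some sample holds $j$. Therefore

$$q_{j\ell}\ge\eta\varepsilon p_jp_\ell/12\quad(\ell\ne j),\qquad 1-q_{jj}\le\eta\min\{1,kp_j\}.\tag{5}$$

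**Lemma B.1.** *Let $\eta$ be below a small absolute constant, and let $\theta=\varepsilon/(96km)$. For either protocol, even with adaptive rewards,*

$$\mathbb P\big(p_j^t<\theta\text{ for some }j\text{ and some }t\le T+1\big)\le m(T+1)^2\,2^{-\theta n/2}.$$

*For pair-adopt the same holds with $\theta=\varepsilon/24$.*

**Proof.** Fix $j$, the current state and the reward. Let $N=np_j$. Let $N_{\rm in}$ and $N_{\rm out}$ count the nodes that join and leave arm $j$.

We first check that $\mathbb EN_{\rm in}\ge2\,\mathbb EN_{\rm out}$ whenever $p_j\le2\theta$. In that case $\rho-p_j^2\ge\rho/2$. By (5),

$$\mathbb EN_{\rm in}\ge n\eta\varepsilon p_j/(24m),\qquad \mathbb EN_{\rm out}\le n\eta kp_j^2.$$

This suffices for the first value of $\theta$. For pair-adopt, the exact rates give

$$\mathbb EN_{\rm in}\ge n\eta\varepsilon p_j\rho/12,\qquad \mathbb EN_{\rm out}\le n\eta p_j^2(\varepsilon+2\rho)/6\le n\eta\rho p_j^2/2.$$

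This suffices for the second.

Nodes move independently, so the next count $N'$ satisfies

$$\mathbb E\,2^{-N'}\le2^{-N}\exp\big(\mathbb EN_{\rm out}-\tfrac12\mathbb EN_{\rm in}\big).$$

The right side is at most $2^{-N}$ if $N\le2\theta n$. Otherwise it is at most $2^{-N}e^{\eta N}\le2^{-3\theta n/2}$. The initial count exceeds $2\theta n$, so induction gives $\mathbb E\,2^{-N_t}\le t\,2^{-3\theta n/2}$. Markov's inequality and a union bound finish the proof. ∎

## Appendix C. Details on the Entropy Inequality

We prove Lemma 2.2. Let $M=(M_{j\ell})_{j\ne\ell}$ count the moves in the round. Then $p'=p+BM/n$, where column $(j,\ell)$ of the matrix $B$ is $e_\ell-e_j$. The pairs $(p,M)$ and $(p',M)$ determine each other. Hence

$$H(p')-H(p)=H(M\mid p)-H(M\mid p').\tag{6}$$

Put $\lambda_{j\ell}(p):=p_jq_{j\ell}(p)$, so that $\phi(p)=p+B\lambda(p)$. Write $M=n\lambda(p)+\sqrt n\,\xi$. Given $p$, the moves out of different arms are independent multinomials. So $\xi$ has mean zero and a block diagonal covariance $\Sigma(p)$. Also $\mathbb E|\xi|^4=O^*(1)$ and $|\xi|\le2\sqrt n$.

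We work on the convex set $\mathcal K':=\{p\in\Delta_m:\min_jp_j\ge\theta/2\}$, where the following facts hold.

* The quadratic form of block $j$ of $\Sigma$ is at least $p_jq_{jj}\sum_{\ell\ne j}q_{j\ell}z_\ell^2$. By (5), $\|\Sigma^{-1}\|=O^*(1)$.
* The vector $\lambda$ is the expectation of a function of $k+1$ independent arms, and that function has $\ell_1$ norm at most $\eta$. So $\|D\lambda\|_{1\to1}\le(k+1)\eta$, and the second derivatives of $\lambda$ are $O^*(1)$.

Consequently $\phi-\mathrm{id}$ is $\frac12$-Lipschitz in $\ell_1$, and $A:=(D\lambda)B$ satisfies $\|A\|_{1\to1}\le\frac12$. Sylvester's identity gives $\det(I+A)=\det D\phi$.

### C.1. Entropy of the Moves Given the Old State

Let $Y$ be multinomial with $x=np_j$ trials and cell probabilities $q_\ell=q_{j\ell}(p)$ for $\ell\in[m]$. Put $\zeta=(Y-xq)/\sqrt n$. By (5) and Chebyshev's inequality, the event that $|Y_\ell-xq_\ell|\le xq_\ell/2$ for all $\ell$ fails with probability $O^*(1/n)$. On this event, Stirling's formula and a Taylor expansion give

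$$\begin{aligned}-\log\mathbb P(Y)&=\sum_\ell Y_\ell\log\frac{Y_\ell}{xq_\ell}+\frac12\log\frac{(2\pi)^{m-1}\prod_\ell Y_\ell}{x}+O^*(1/n)\\&=\sum_\ell\frac{(Y_\ell-xq_\ell)^2}{2xq_\ell}+\frac12\log\Big((2\pi x)^{m-1}\prod_\ell q_\ell\Big)+O^*\Big(\frac{1+|\zeta|^3}{\sqrt n}\Big).\end{aligned}$$

(In this appendix $\pi$ is the numerical constant.) Off the event we use $-\log\mathbb P(Y)\ge0$. The first sum on the last line has mean $(m-1)/2$. By Cauchy–Schwarz, discarding the exceptional event changes the mean of that line by $O^*(n^{-1/2})$.

The covariance of any $m-1$ cells has determinant $x^{m-1}\prod_\ell q_\ell$. Summing over $j$ therefore gives

$$H(M\mid p)\ge\tfrac12\,\mathbb E\log\det\big(2\pi e\,n\Sigma(p)\big)-O^*(n^{-1/2}).\tag{7}$$

### C.2. Entropy of the Moves Given the New State

Let $\hat p$ minimize $\|\phi(\cdot)-p'\|_1$ over $\mathcal K'$. Because the reward is fixed, $\hat p$ is a function of $p'$ alone. With $A=A(p)$, set $z:=p+n^{-1/2}B(I+A)^{-1}\xi$. We claim that

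$$\hat p=z+O^*(|\xi|^2/n).\tag{8}$$

Suppose first that $z\in\mathcal K'$. Since $(D\phi)B=B(I+A)$, Taylor's theorem gives $\phi(z)=p'+O^*(|\xi|^2/n)$. By minimality, the same holds for $\phi(\hat p)$. Then (8) follows from $\|\hat p-z\|_1\le2\|\phi(\hat p)-\phi(z)\|_1$.

If $z\notin\mathcal K'$, then $|z-p|\ge\theta/2$ because $p\in\mathcal K$. So $n/|\xi|^2=O^*(1)$, and (8) is trivial.

In particular, $|\hat p-p|=O^*(|\xi|/\sqrt n)$. Let $U$ be uniform on $[-\frac12,\frac12]^{m(m-1)}$ and independent of everything else. Expanding $\lambda(\hat p)$ around $p$ gives

$$Z:=\frac{M+U-n\lambda(\hat p)}{\sqrt n}=(I+A)^{-1}\xi+O^*\Big(\frac{1+|\xi|^2}{\sqrt n}\Big).$$

Let $\Gamma:=(I+A)^{-1}\Sigma(I+A)^{-\top}$, viewed as a function on $\mathcal K'$. Then $\|\Gamma^{-1}\|=O^*(1)$, and both $\Gamma^{-1}$ and $\log\det\Gamma$ are $O^*(1)$-Lipschitz.

The entropy $H(M\mid p')$ equals the conditional differential entropy of $M+U$. That is at most the cross-entropy against a Gaussian with mean $n\lambda(\hat p)$ and covariance $n\Gamma(\hat p)$. Hence

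$$\begin{aligned}H(M\mid p')&\le\tfrac12\,\mathbb E\big[\log\det(2\pi n\Gamma(\hat p))+Z^\top\Gamma(\hat p)^{-1}Z\big]\\&=\tfrac12\,\mathbb E\big[\log\det(2\pi n\Gamma(p))+\xi^\top\Sigma(p)^{-1}\xi\big]+O^*(n^{-1/2})\\&=\tfrac12\,\mathbb E\log\det\big(2\pi e\,n\Sigma(p)\big)-\mathbb E\log\det D\phi(p)+O^*(n^{-1/2}).\end{aligned}$$

Together with (6) and (7), this proves Lemma 2.2. ∎

## Appendix D. Details on Instantiated Regret Bounds

### D.1. One-Step Estimates

Define the logarithmic volume expansion of the mean map by

$$J(p):=\log\det D\phi(p)+\log\pi(\phi(p))-\log\pi(p).$$

**Proposition D.1.** *With standard parameters, for all $p\in\mathcal K$, $g\in[0,1]^m$ and $j\in[m]$,*

$$\Psi_{e_j}(\phi(p))-\Psi_{e_j}(p)\le\frac\eta6\big(\langle p,g\rangle-g_j\big)+C\eta\big((1-\rho)^d+\gamma\big),\tag{9}$$

$$J(p)\ge\frac{\eta\gamma}{m^2}\big(c(1-\rho)^2-C\gamma^{2/d}\big).\tag{10}$$

**Proof.** By (3), (4) and $\varepsilon m\le\gamma$, at every interior point we have

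$$\langle\nabla\Psi_{e_j},v\rangle\le\tfrac16\big(\langle p,g\rangle-g_j+(1-\rho)^d+2\gamma\big),\qquad \pi^{-1}\operatorname{div}(\pi v)\ge\tfrac16(\gamma Q-\varepsilon m).\tag{11}$$

*Pair-adopt.* Here $\phi=p+\eta v$ and $|v_i|\le Cp_i(p_i+\varepsilon)$. The logarithmic terms of $\Psi_{e_j}$ are concave. So its Taylor remainder is at most

$$C\eta^2v_j^2/p_j^3\le C\eta^2(1+\varepsilon^2/\theta)\le C\eta^2.$$

With (11) and $\eta\le\gamma$, this proves (9).

For (10), let $E:=\operatorname{diag}(p)^{-1}(Dv)\operatorname{diag}(p)$. Differentiating (2) gives

$$|E_{i\ell}|\le C(p_ip_\ell+\varepsilon p_\ell)\quad(i\ne\ell),\qquad|E_{ii}|\le C\Big(\varepsilon+p_i\sum_{\ell\ne i}p_\ell^2\Big).$$

Thus $\|E\|_F^2\le C(Q+\varepsilon^2m)$, and

$$\log\det D\phi=\log\det(I+\eta E)\ge\eta\operatorname{div}v-C\eta^2(Q+\varepsilon^2m).$$

Since $\log\pi=-2\sum_i\log p_i$ is convex, $\log\pi(\phi)-\log\pi(p)\ge\eta\langle\nabla\log\pi,v\rangle$. Adding these two bounds, using (11), and taking $c_0$ small gives $J\ge c\eta\gamma Q-C\eta\varepsilon m$. Now apply (1) and $\varepsilon m=\gamma^3/m^2$.

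*Tree-adopt.* We first prove both bounds with $\Phi$ in place of $\phi$. Since $|v_i|\le Cp_i$, each coordinate changes by at most a factor of two during time $\eta$. Hence $Q$ and $1-\rho=\sum_{i\ne\ell}p_ip_\ell$ change by bounded factors. Also $\|v\|_1\le C(Q+\varepsilon)$. So for $s\le\eta$,

$$|\langle\Phi_s(p)-p,g\rangle|\le C\big((1-\rho(p))^2+\varepsilon\big).$$

Integrating the first inequality of (11) along the flow gives (9) for $\Phi$. By Liouville's formula, the logarithmic volume expansion of $\Phi$ is the integral of $\pi^{-1}\operatorname{div}(\pi v)$ along the flow. It is therefore at least $c\eta\gamma Q-\eta\varepsilon m$, which gives (10) for $\Phi$.

By Lemma A.1, replacing $\Phi$ with $\phi$ changes $\Psi_{e_j}$ by at most

$$C\eta^{r+1}(1+\varepsilon/\theta)\le Cm\eta^{r+1}.$$

It changes $\log\pi$ and the log-determinant by at most $C\eta^{r+1}$. Since $\eta^r=\gamma^2/m^2$, these errors fit within (9) and (10). ∎

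### D.2. Proof of Theorem 2.3

The adversary is oblivious, so we may condition on the rewards and treat them as fixed. For $C_1$ large we have $\theta n\ge n^{3/4}$. By Lemma B.1, the process then leaves $\mathcal K$ by round $T+1$ with probability at most $1/n$.

Modify the process so that it is reset to $\mathbf 1/m$ whenever it would leave $\mathcal K$. This changes the regret by at most $T/n\le\gamma T$. From now on $p^t$ denotes the modified process.

A reset in a given round has probability at most $1/n$. By Fano's inequality, it lowers the entropy by at most $O(m\log n/n)$. Moreover, $\mathbb E\|p^{t+1}-\phi(p^t)\|_1=O^*(n^{-1/2})$. Both points lie in $\mathcal K'$, where $\Psi_{e_j}$ and $\log\pi$ are $O^*(1)$-Lipschitz. So replacing $\phi(p^t)$ with $p^{t+1}$ in either function costs $O^*(n^{-1/2})$ in expectation. Choose $C_1$ so that these errors, and the error in Lemma 2.2, are each at most $\eta\gamma^3/m^2$.

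*Time spent in mixed states.* Let $S_t:=H(p^t)+\mathbb E\log\pi(p^t)$, so that $|S_t|\le Cm\log n$. Lemma 2.2 and (10) give

$$S_{t+1}-S_t\ge\frac{\eta\gamma}{m^2}\Big(c\,\mathbb E(1-\rho(p^t))^2-C\gamma^{2/d}\Big).$$

Summing over $t$,

$$\sum_{t\in[T]}\mathbb E(1-\rho(p^t))^2\le C\Big(\gamma^{2/d}T+\frac{m^3\log n}{\eta\gamma}\Big).\tag{12}$$

*Regret.* We have $\Psi_{e_j}(p^1)\le m$, and $\Psi_{e_j}\ge-m\log n$ on $\mathcal K$. Summing (9) gives

$$R(T)\le C\Big(\frac{m\log n}\eta+\gamma T+\sum_{t\in[T]}\mathbb E(1-\rho(p^t))^d\Big).$$

For $d=2$, substitute (12) and $\eta=(\gamma/m)^{2/r}$. For $d=1$, first use $1-\rho\le\gamma+(1-\rho)^2/\gamma$, and then substitute (12) and $\eta=c_0\gamma$. ∎

## Appendix E. Details on the Lower Bound for Two Samples

It suffices to treat $k=2$. All constants in this appendix are absolute. Let $N$ be the number of nodes on arm 1, let $x=N/n$, and let $N'$ be the next count.

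Fix a reward $g\in\{e_1,e_2\}$. Let $\alpha_i$ be the probability that a node on arm 1 switches, given that exactly $i$ of its samples hold the other arm. Define $\beta_i$ likewise for a node on arm 2. Imitation forces $\alpha_0=\beta_0=0$. Put

$$a_g=2\beta_1-\alpha_2,\quad b_g=\beta_2-2\alpha_1,\quad s_g=2\beta_1+\alpha_2,\quad s'_g=\beta_2+2\alpha_1.$$

Given $N$ and $g$, the count $N'$ is a sum of independent Bernoulli variables, and

$$\mathbb EN'=N(1+F_g(x)),\qquad F_g(x)=(1-x)\big((1-x)a_g+xb_g\big),\qquad\operatorname{Var}N'\le s_gN+s'_gN^2/n.$$

Let $\Lambda:=\max_g\max\{|a_g|,|b_g|\}\le2$. Then $|F_g|\le\Lambda(1-x)$ and $|F_g-a_g|\le3\Lambda x$. Swapping the arms exchanges $a$ with $-b$ and $s$ with $s'$.

We will show that a small $\Lambda$ makes learning slow, while a large $\Lambda$ lets the adversary eliminate an arm.

### E.1. Two Probabilistic Estimates

The first estimate adapts Kolmogorov's survival bound for critical branching processes (see [2]).

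**Lemma E.1.** *Let $\Lambda>0$ and $h:=\lceil1/\Lambda\rceil$. Starting from count $N$, arm 1 survives $h$ rounds of reward $g$ with probability at most $C\big(N/(1+s_g/\Lambda)+N/n\big)$.*

**Proof.** Write $s=s_g$. The claim is trivial if $N=0$, or if $s$ is at most a large constant times $\Lambda$. Otherwise $\beta_1=(s+a_g)/4\ge s/8$. When $x\le1/2$, the nodes on arm 2 alone then give $\operatorname{Var}N'\ge N\beta_1/8\ge sN/64$.

A Bernoulli variable $Y$ satisfies $\log\mathbb Ee^{-\kappa Y}\ge-\kappa\,\mathbb EY+c\kappa^2\operatorname{Var}Y$ for $\kappa\in[0,1]$. So for $x\le1/2$,

$$\mathbb Ee^{-\kappa N'}\ge\exp\big(-N\kappa(1+\Lambda-c_1s\kappa)\big),$$

where we may assume $\Lambda\le c_1s\le1/4$.

Define $\kappa_0=1$ and $\kappa_{i+1}=\kappa_i(1+\Lambda-c_1s\kappa_i)$. These numbers stay in $(0,1]$ and satisfy

$$\frac1{\kappa_{i+1}}\ge\frac1{(1+\Lambda)\kappa_i}+\frac{c_1s}{(1+\Lambda)^2}.$$

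Since $(1+\Lambda)^h\le C$, it follows that $\kappa_h\le C\Lambda/s$.

The process $1-\exp(-\kappa_{h-i}N_i)$ is a nonnegative supermartingale until $x$ first exceeds $1/2$. So the probability of surviving without exceeding $1/2$ is at most $C\kappa_hN$. The process $x_i(1+\Lambda)^{-i}$ is also a nonnegative supermartingale. So the probability of exceeding $1/2$ within $h$ rounds is at most $CN/n$. ∎

**Lemma E.2.** *Let $Y$ be a sum of independent Bernoulli variables with mean $\mu$, and let $K\ge2$. Then*

$$\mathbb E\log(Y+K)\ge\log(\mu+K)-\frac{C\operatorname{Var}Y}{(\mu+K)^2}.$$

**Proof.** We have $\log\frac{Y+K}{\mu+K}\ge\frac{Y-\mu}{Y+K}$. Let $Y_i$ be $Y$ without its $i$th summand, and let $q_i$ be the mean of that summand. Then

$$\mathbb E\frac{Y-\mu}{Y+K}=-\sum_iq_i(1-q_i)\,\mathbb E\frac1{(Y_i+K)(Y_i+K+1)}\ge-2\operatorname{Var}Y\cdot\mathbb E(Y+K)^{-2}.$$

By a Chernoff bound, $\mathbb E(Y+K)^{-2}\le4(\mu+K)^{-2}+e^{-\mu/8}K^{-2}\le C(\mu+K)^{-2}$. ∎

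### E.2. Proof of Theorem 2.4

Let $\delta$ be a small constant, chosen last. If some deterministic sequence has regret above $\delta T$, we are done. So assume that none does. By padding with zero rewards and averaging, every oblivious sequence then has regret at most $\delta T$ on every prefix.

Under the constant reward $e_1$, the mean of $x$ starts at $1/2$ and grows by at most $\Lambda/4$ per round. The regret is then at least $\frac14\min\{T,1/\Lambda\}$. This proves the theorem unless

$$\Lambda T\ge\delta^{-1}\log n.\tag{13}$$

We assume (13) and derive a contradiction. In particular, $T$ is large and $h\le L:=\lfloor T/8\rfloor$. Low regret has two consequences.

**(a)** Under any oblivious rewards, each arm is still present at any given round $t\le T/4$ with probability at least $1/2$. Otherwise, paying only that arm from round $t$ on would give regret at least $-T/4+\frac12\cdot\frac{3T}4=T/8$.

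**(b)** Suppose the rewards are independently $e_1$ with probability $\sigma\le1/4$, and $e_2$ otherwise. Then $\frac1L\sum_{t\le L}\mathbb Ex_t\le C\delta$, because round $t$ adds at least $\mathbb Ex_t/2$ to the regret against arm 2.

*Step 1: the noise is small.* By (b), the adversary can reach a round $t\le L$ with $\mathbb Ex_t\le C\delta$. Let it then play $g$ for $h$ rounds. By (a) and Lemma E.1,

$$\tfrac12\le C\delta\Big(\frac n{1+s_g/\Lambda}+1\Big).$$

Hence $s_g\le C\delta n\Lambda$ for both values of $g$. By symmetry,

$$s'_g\le C\delta n\Lambda.\tag{14}$$

*Step 2: arm 1 can be made very rare.* Swapping the arms if needed, assume $\Lambda=\max_g|a_g|$. If $|a_{e_2}|\ge\Lambda/100$, take $\sigma=0$ and $a:=a_{e_2}$. Otherwise take $\sigma=1/4$ and $a:=a_{e_1}$, so that $|a|=\Lambda$. Play the rewards in (b) with this $\sigma$.

Let $s=\max_gs_g$ and $K=K_0(1+s/\Lambda)$, where $K_0$ is a large constant. Put $y=N/(N+K)$. We claim that

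$$\operatorname{sign}(a)\cdot\mathbb E\Big[\log\frac{N'+K}{N+K}\ \Big|\ N\Big]\ge c\Lambda y-C\Lambda x.\tag{15}$$

If $a<0$, then $\mathbb E_ga_g\le-\Lambda/100$. Jensen's inequality bounds the expectation above by $y\,\mathbb E_gF_g\le-\Lambda y/100+3\Lambda x$, as required.

If $a>0$, every reward that is played has $a_g\ge-\Lambda/100$, and so $F_g\ge-0.52$. We use $\log(1+z)\ge z/2$ on $[0,2]$ and $\log(1+z)\ge2z$ on $[-\frac12,0]$. These give

$$\mathbb E_g\log(1+yF_g)\ge\mathbb E_g\log(1+ya_g)-C\Lambda x\ge\Lambda y/200-C\Lambda x.$$

By Lemma E.2 and (14), the expectation in (15) falls short of $\mathbb E_g\log(1+yF_g)$ by at most

$$C\max_g\frac{s_gN+s'_gN^2/n}{(N+K)^2}\le C\big(K_0^{-1}+\delta\big)\Lambda y.$$

This proves (15) for $K_0$ large and $\delta$ small.

The function $\log(N+K)$ has range at most $\log(n+1)$. Sum (15) over $L$ rounds, and use (b) and (13). This gives $\frac1L\sum_{t\le L}\mathbb E(x_t+y_t)\le C\delta$.

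*Step 3: extinction.* Choose $t\le L$ with $\mathbb E(x_t+y_t)\le C\delta$. From round $t$, play the reward with $s_g=s$ for $h$ rounds. Since $\min\{1,K_0N/K\}\le2K_0y$, Lemma E.1 shows that arm 1 survives with probability at most $CK_0\delta$. For small $\delta$, this contradicts (a). ∎

## Appendix F. Details on Three Samples and Convex Optimization

Run pair-adopt with

$$\gamma=0,\qquad\eta=\sqrt{m\log n/T},\qquad\varepsilon=C_2\log(nT)/n,$$

where $C_2$ is a large constant. We may assume that $\eta$ is below a small constant and that $\varepsilon\le1/m$, since otherwise Theorems 2.5 and 2.6 are trivial.

**Proposition F.1.** *For every $u\in\Delta_m$, even with adaptive rewards,*

$$\mathbb E\sum_{t\in[T]}\omega(p^t)\langle u-p^t,g^t\rangle\le C\big(\sqrt{mT\log n}+\varepsilon mT\big)$$

*holds with $\omega=\rho$. If $m=2$, it also holds with $\omega=1$.*

**Proof.** For $\omega=\rho$, use the potential $\Psi=\Psi_u$. For $m=2$ and $\omega=1$, regard all functions as functions of $p_1$, and define $\Psi$ by $\Psi'=\Psi_u'/\rho$. In both cases (3) gives

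$$\langle\nabla\Psi,v\rangle=\frac\omega6\Big(\langle p-u,g\rangle+\varepsilon m-\varepsilon\sum_j\frac{u_j}{p_j}\Big).\tag{16}$$

On $\{\min_jp_j\ge1/n\}$, both potentials have three properties:

- $\Psi\ge\Psi(p^1)-Cm\log n$.
- $\|\nabla\Psi\|_\infty\le Cn^2$.
- The second derivative in a tangent direction $z$ is at most $C\sum_j(u_j+p_j)z_j^2/p_j^3$.

For the second potential, these follow from $\rho\in[\frac12,1]$, from $|\rho'|\le2$, and from the fact that $\Psi_u'$ has the sign of $p_1-u_1$.

Let $\theta=\varepsilon/24$. Call a round *bad* if some coordinate falls below $\theta$ or below half its previous value. An arm with $N\ge\theta n$ nodes loses half of them with probability at most $e^{\eta N}2^{-N/2}\le2^{-\theta n/4}$. With Lemma B.1, the probability of any bad round is at most $(nT)^{-3}$ when $C_2$ is large.

Consider a round with no earlier bad round, and condition on its state and reward. Since $p_j\ge\varepsilon/24$, the expected number of nodes entering or leaving arm $j$ is at most $Cn\eta\rho p_j^2$. Thus

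$$\mathbb E(p_j'-p_j)^2\le C\big(\eta^2\rho^2p_j^4+\eta\rho p_j^2/n\big).$$

On the event that the round is not bad, the Taylor remainder of $\Psi$ therefore has expectation at most

$$C\eta^2+\frac{C\eta\rho}n\Big(m+\sum_j\frac{u_j}{p_j}\Big).$$

Because $\omega\ge\rho$ and $C_2$ is large, the last sum is absorbed by $\eta$ times the negative term in (16). We obtain

$$\mathbb E\big[(\Psi(p')-\Psi(p))\mathbf 1\{\text{not bad}\}\big]\le\frac{\eta\omega}6\langle p-u,g\rangle+C\eta(\eta+\varepsilon m)+Cn^2\,\mathbb P(\text{bad}).$$

Sum this up to the first bad round. The left side telescopes to at least $-Cm\log n$. The terms $Cn^2\,\mathbb P(\text{bad})$ sum to $O(1)$, and later rounds add $O(1)$ to the weighted regret. So the weighted regret is at most $C(m\log n/\eta+\eta T+\varepsilon mT)$. ∎

**Proof of Theorem 2.5.** Apply Proposition F.1 with $\omega=1$ and $u\in\{e_1,e_2\}$. ∎

**Proof of Theorem 2.6.** Let $u$ minimize $f$. By convexity,

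$$0\le f(p^t)-f(u)\le2G\,\mathbb E\big[\langle u-p^t,g^t\rangle\mid\text{past}\big].$$

Multiply by $m\rho(p^t)\ge1$, sum over $t$, and apply Proposition F.1 with $\omega=\rho$. This bounds $\frac1T\sum_t\mathbb Ef(p^t)-f(u)$ by the claimed quantity. Jensen's inequality transfers the bound to the average iterate. ∎
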